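\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Spikes, Beams, and Noise]{Spikes, Beams, and Noise: The Cost of Stable Phase Retrieval\\ for Finitely-Supported Complex Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how strongly noise is amplified when a complex measure with $s$ spikes in $[0,\Lambda]$ is recovered from $M$ intensities, each obtained by interfering at most $b$ samples of its Fourier transform in $[-\Omega,\Omega]$. For $b=2$, Bodmann and Abouserie showed that $O(s)$ intensities associated with a Ramanujan graph identify the measure up to a unimodular constant. We prove that every measurement has a condition number of at least $\frac1{80}\exp(s^2/(4bM))$, and that this rate is optimal. If $\Lambda\Omega\le s$, then for every $M\ge Cs$ there is a measurement with condition number at most $Cb^3\exp(Cs^2/(bM))$. For arbitrary $\Lambda\Omega$, the same holds up to powers of $\ln(s+\Lambda\Omega)$ in the exponent and in the requirement on $M$. The spikes need not be separated or lie on a grid. In particular, two-beam interference gives uniqueness with a linear number of intensities, but polynomial stability requires an almost quadratic number. The result for arbitrary bandwidth rests on a sampling theorem for exponential sums that interpolates between the Prony method and compressed sensing.
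\end{abstract}

\maketitle

\section{Introduction}

Phase retrieval asks for the recovery of a signal from magnitudes of linear measurements. In a complex space of dimension $N$, a number of magnitudes proportional to $N$ gives uniqueness \cite{BCE}, and with Gaussian measurement vectors it also gives stability \cite{CSV}. In optics, phase information is commonly obtained from interference. Alexeev, Bandeira, Fickus and Mixon \cite{ABFM} organize interference measurements along the edges of an expander graph, and prove robustness to noise when the vertices carry Gaussian vectors. For structured measurements, stability is more delicate. Bodmann and Hammen \cite{BH} give error bounds for phase propagation between samples of a polynomial, with constants that grow rapidly with the dimension. Lower bounds on noise amplification are known for band-limited functions \cite{CCD} and for locally supported measurements \cite{IMP}.

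A basic model for point sources is a measure
$$
 \mu=\sum_{j=1}^s c_j\delta_{t_j},\qquad c_j\in\mathbb C,\quad t_j\in[0,\Lambda].
$$
Beinert and Plonka \cite{BP} recover almost every such measure, up to trivial ambiguities, from $\frac32s(s-1)+1$ samples of $|\hat\mu|$. Bodmann and Abouserie \cite{BA} reduce this quadratic count to a linear one by admitting interference. They measure
\begin{equation}\label{eq:graph}
 |\hat\mu(v)|^2,\qquad |\hat\mu(v)-\hat\mu(v')|^2,\qquad |\hat\mu(v)-i\hat\mu(v')|^2
\end{equation}
for the vertices $v\in[-\Omega,\Omega]$ and the edges $\{v,v'\}$ of a Ramanujan graph, and show that $O(s)$ such intensities determine every $\mu$ up to a unimodular constant. Their work is motivated in part by the hope that sparsity and support restrictions help with stability, but its results concern exact data. Recent stability results for sparse Fourier phase retrieval \cite{ZZ} treat real signals on random subsets of a grid, without interference.

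We ask how stable the measurements \eqref{eq:graph} can be for the best choice of frequencies and of the graph. More generally, we allow $M$ intensities, each formed from at most $b$ samples of $\hat\mu$. Let $\kappa_b(s,M)$ be the best condition number achievable in this way. The error is measured on $\hat\mu$ in the band $[-\Omega,\Omega]$, as is done for sparse Fourier interpolation in \cite{CKPS}. Thus the difficulty of resolving nearby spikes, which is present even when phases are known, is not counted.

Our results give both sides of the trade-off between $M$ and $\kappa_b(s,M)$.
\begin{itemize}
\item {\bf Instability of small measurements.} For all $\Lambda$ and $\Omega$,
$$
 \kappa_b(s,M)\ge\frac1{80}\exp\Bigl(\frac{s^2}{4bM}\Bigr).
$$
If $2\Lambda\Omega\ge s$, this holds even for spikes at known, well-separated locations. See Theorem~\ref{thm:lower}.

\item {\bf Measurements that attain this rate.} If $\Lambda\Omega\le s$, which includes the setting of \cite{BA}, and if $M\ge Cs$, then
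$$
 \kappa_b(s,M)\le Cb^3\exp\Bigl(\frac{Cs^2}{bM}\Bigr).
$$
For arbitrary $\Lambda\Omega$, with $L=\ln(s+\Lambda\Omega)$ and $M\ge CL^9s$,
$$
 \kappa_b(s,M)\le\exp\Bigl(CL^2+CL^{19}\frac{s^2}{bM}\Bigr).
$$
For $b=2$, the measurements have the form \eqref{eq:graph}, and the graph is the Cartesian product of a Ramanujan graph and a complete graph. See Theorems~\ref{thm:moderate} and~\ref{thm:general}.
\end{itemize}

For two beams and $\Lambda\Omega\le s$, it follows that $M$ of order $s$ costs a factor $e^{\Theta(s)}$ in precision. A polynomial condition number is possible exactly when $M$ is at least of order $s^2/\ln s$, and a bounded one exactly when $M$ is at least of order $s^2$. With $M$ of order $s$, a polynomial condition number requires on the order of $s/\ln s$ beams.

The lower bound is elementary. Most of the work goes into the upper bound for large $\Lambda\Omega$, where the signal is sparse compared with the number of resolution cells. There we prove that an exponential sum with $n$ terms is controlled by its first $m$ derivatives at about $n/m$ fixed points, with a constant that is exponential in $m$ rather than in $n$, up to logarithmic factors (Theorem~\ref{thm:jets}). For $m=n$ these are the data of the Prony method in confluent form, and for small $m$ they resemble the random samples of compressed sensing.

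Section~\ref{sec:prelim} contains the definitions and auxiliary results. Section~\ref{sec:main} begins with the lower bound. It then reduces stability to a sampling property, verifies that property for moderate and for arbitrary bandwidth, and ends with a recovery algorithm.

\section{Preliminaries}\label{sec:prelim}

Throughout, $s\ge3$ and $2\le b\le s$ are integers, and $C$ denotes an absolute constant whose value may change. Following \cite{BA}, we write $S_{[0,\Lambda],s}$ for the set of complex measures with at most $s$ support points in $[0,\Lambda]$, and $\hat\mu(\omega)=\sum_jc_je^{-2\pi i\omega t_j}$. We rescale the band by setting
$$
 f_\mu(x)=\hat\mu(\Omega x),\qquad T=2\pi\Lambda\Omega,\qquad \|f\|=\max_{|x|\le1}|f(x)|.
$$

\begin{defn}
A \emph{$b$-beam measurement of size $M$} is a map $\cM f=(|\phi_i(f)|^2)_{i=1}^M$, where
$$
 \phi_i(f)=\sum_{l=1}^b a_{il}f(v_{il}),\qquad v_{il}\in[-1,1],\quad a_{il}\in\mathbb C,\quad \sum_{l=1}^b|a_{il}|\le2 .
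$$
Let
$$
 \rho(f,g)=\max\{\|f\|,\|g\|\}\,\min_{|\zeta|=1}\|f-\zeta g\|.
$$
The \emph{condition number} $\kappa(\cM)$ is the smallest constant such that
\begin{equation}\label{eq:kappa}
 \rho(f_\mu,f_\nu)\le\kappa(\cM)\,\|\cM f_\mu-\cM f_\nu\|_\infty\qquad\text{for all }\mu,\nu\in S_{[0,\Lambda],s},
\end{equation}
or $\infty$ if there is none. The infimum of $\kappa(\cM)$ over $b$-beam measurements of size at most $M$ is $\kappa_b(s,M)$.
\end{defn}

The intensities \eqref{eq:graph} form a two-beam measurement. If $\|f_\mu\|=1$, and if $\mu$ and $\nu$ both fit the data to within $\varepsilon$, then $\hat\mu$ and $\zeta\hat\nu$ differ by at most $2\kappa(\cM)\varepsilon$ on $[-\Omega,\Omega]$ for some unimodular $\zeta$.

Let $D=d/dx$. We denote by $\cE(n,T)$ the set of functions that solve an equation
\begin{equation}\label{eq:ode}
 (D-i\lambda_1)\cdots(D-i\lambda_n)f=0,\qquad \lambda_1,\dots,\lambda_n\in[-T,T].
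\end{equation}
The $\lambda_j$ may repeat. Every solution is a locally uniform limit on $\mathbb C$ of sums $\sum_{j=1}^nc_je^{i\lambda_jx}$ with distinct $\lambda_j\in[-T,T]$. The solution space of \eqref{eq:ode} has dimension $n$ and is invariant under translation and differentiation. For $\mu,\nu\in S_{[0,\Lambda],s}$, all linear combinations of $f_\mu$ and $f_\nu$ belong to $\cE(2s,T)$.

We need two estimates for these functions. The first is a crude Markov inequality. Sharper ones can be found in \cite{Erdelyi}.

\begin{lemma}\label{lem:markov}
If $f\in\cE(n,T)$, then $\|f'\|\le C(n+T)^3\|f\|$.
\end{lemma}
\begin{proof}
An inequality of K\'os \cite{Kos}, see also \cite{Erdelyi}, states that $|f(0)|\le Cn\|f\|_{L^2[0,1]}$ for every sum of $n$ exponentials with real frequencies. By translation, reflection and taking limits, $\|f\|\le Cn\|f\|_{L^2[-1,1]}$ on $\cE(n,T)$.

Give the solution space of \eqref{eq:ode} the inner product of $L^2[-1,1]$. Since
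$\langle(D+D^*)f,f\rangle=|f(1)|^2-|f(-1)|^2$,
the operator $D+D^*$ has rank at most two and Hilbert--Schmidt norm at most $Cn^2$. Choose an orthonormal basis in which $D$ is upper triangular. Its diagonal entries are the $i\lambda_j$, and its entries above the diagonal are those of $D+D^*$. Hence $D$ has operator norm at most $T+Cn^2$, and $\|f'\|\le Cn(T+Cn^2)\|f\|$.
\end{proof}

The second is a growth bound of Tur\'an type.

\begin{lemma}\label{lem:growth}
If $f\in\cE(n,T)$ and $z\in\mathbb C$, $|z|\le2$, then $|f(z)|\le e^{11(n+T)}\|f\|$.
\end{lemma}
\begin{proof}
We may assume that the $\lambda_j$ are distinct. Let $h=1/(4(n+T))$ and $u_j=e^{i\lambda_jh}-1$, so $|u_j|\le1/4$. The function $\Phi(u)=(1+u)^{z/h}$ satisfies $\Phi(u_j)=e^{i\lambda_jz}$ and is bounded by $e^{2/h}$ on $|u|=1/2$. By Cauchy's formula, its divided differences obey $|\Phi[u_1,\dots,u_{j+1}]|\le2\cdot4^je^{2/h}$. With the shift $Sf(x)=f(x+h)$, Newton's interpolation formula, applied to each exponential, gives
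$$
 f(z)=\sum_{j=0}^{n-1}\Phi[u_1,\dots,u_{j+1}]\Bigl(\prod_{l=1}^j(S-e^{i\lambda_lh})f\Bigr)(0).
$$
The last factor is at most $2^j\|f\|$ in modulus, so $|f(z)|\le8^ne^{8(n+T)}\|f\|$.
\end{proof}

The remaining three lemmas are direct consequences of known theorems. We call $w$ \emph{admissible} if $w=6\cdot2^j$ for an integer $j\ge0$.

\begin{lemma}\label{lem:expander}
For each admissible $w$, there is a $3$-regular graph $H_w$ on $\{1,\dots,w\}$ in which deleting any set of at most $w/40$ vertices leaves a connected component with more than $w/2$ vertices.
\end{lemma}
\begin{proof}
By \cite{MSS}, repeated $2$-lifts of $K_{3,3}$ give a $3$-regular graph on $w$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt2$. By Cheeger's inequality, at least $(3-2\sqrt2)|U|/2\ge|U|/12$ edges leave any set $U$ with $|U|\le w/2$. If deleting $B$ leaves only components of size at most $w/2$, then $(w-|B|)/12\le3|B|$, so $|B|\ge w/37$.
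\end{proof}

\begin{lemma}\label{lem:frame}
For each $N$, there are at most $CN$ vectors $a_i\in\mathbb C^N$ with $\|a_i\|_1\le2$ such that for all $x,y\in\mathbb C^N$,
$$
 \max_{p,q}|x_p\overline{x_q}-y_p\overline{y_q}|\le CN^3\max_i\bigl||\langle x,a_i\rangle|^2-|\langle y,a_i\rangle|^2\bigr|.
$$
\end{lemma}
\begin{proof}
Take $CN$ independent standard complex Gaussian vectors $z_i$, with $C$ large. By \cite[Lemma 3.2 and Section 5]{CSV}, with probability greater than $1/2$ the average of $|z_i^*Xz_i|$ is at least half the operator norm of $X$, for every Hermitian $X$ of rank at most two. With probability at least $1/2$, we have $\sum_i\|z_i\|_2^2\le CN^2$, and hence $\|z_i\|_1^2\le CN^3$ for all $i$. Rescale vectors with both properties and take $X=xx^*-yy^*$.
\end{proof}

\begin{lemma}\label{lem:rip}
For integers $\sigma\ge1$ and $N\ge2$, there is a set $X\subset[0,1]$ of at most $C\sigma\ln^4N$ points such that each $P(t)=\sum_{|j|\le N}c_je^{2\pi ijt}$ with at most $\sigma$ nonzero coefficients satisfies $\sup|P|\le3\sqrt N\max_X|P|$.
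\end{lemma}
\begin{proof}
By the restricted isometry property of bounded orthonormal systems \cite[Theorem 12.31]{FR}, which builds on \cite{RV}, there are $C\sigma\ln^4N$ points on which the average of $|P|^2$ is at least $\|c\|_2^2/2$ for all such $P$. Now use $\sup|P|\le\sqrt{2N+1}\,\|c\|_2$.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Instability}

We compare two signals $X+Y$ and $X-Y$ for which each functional is small on $X$ or vanishes on $Y$. This device comes from the complement property of \cite{BCE} and was used to prove instability in \cite{CCD}. For $X$ we use Dolph's Chebyshev window \cite{Dolph}, placed where few samples are taken.

\begin{thm}\label{thm:lower}
For all $\Lambda,\Omega>0$, every $b$-beam measurement $\cM$ of size $M$ satisfies
$$
 \kappa(\cM)\ge\frac1{80}\exp\Bigl(\frac{s^2}{4bM}\Bigr).
$$
If $2\Lambda\Omega\ge s$, then the bound persists when \eqref{eq:kappa} is only required for measures supported in $\{j/(2\Omega):0\le j<s\}$.
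\end{thm}
\begin{proof}
For the first claim, let $W$ be the space of polynomials of degree less than $s$, and let $\theta(x)=\arccos x$. Since
$$
 x^j=\lim_{t\to0^+}\Bigl(\frac{e^{-2\pi i\Omega tx}-1}{-2\pi i\Omega t}\Bigr)^j,
$$
each element of $W$ is a uniform limit of functions $f_\mu$ with $\mu$ supported in $\{0,t,\dots,(s-1)t\}$. Thus \eqref{eq:kappa} extends to $W$. For the second claim, let $W$ be the span of $e^{-i\pi jx}$, $0\le j<s$, and let $\theta(x)=\pi|x|$. In both cases $\dim W=s$, and $\theta$ maps $[-1,1]$ into $[0,\pi]$.

Suppose that \eqref{eq:kappa} holds on $W$ with a finite constant $\kappa$. Then $M\ge s$, because the functionals have no common kernel in $W$. Moreover $\kappa\ge1/8$, because $\|\cM f-\cM g\|_\infty\le8\rho(f,g)$.

Set $a=\pi(s-1)/(2bM)<\pi/4$ and $N=\lfloor(s-1)/2\rfloor$. The number of pairs $(i,l)$ with $|\theta(v_{il})-\theta_0|<a$, averaged over $\theta_0\in[0,\pi]$, is at most $2abM/\pi=s-1$. Fix $\theta_0$ for which it is at most $s-1$, and call $\phi_i$ \emph{near} if it occurs in such a pair. There is a nonzero $Y\in W$ annihilated by all near functionals.

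With the Chebyshev polynomial $\mathcal T_{2N}$, define
$$
 B(\theta)=\mathcal T_{2N}\Bigl(\frac{\cos(\theta/2)}{\cos(a/2)}\Bigr),\qquad \beta(\theta)=B(\theta-\theta_0)+B(\theta+\theta_0).
$$
Both are even trigonometric polynomials of degree at most $N$. We have $B\ge-1$ everywhere, and $|B|\le1$ at distance at least $a$ from $2\pi\mathbb Z$. Also $B(0)\ge\cosh(Na)$, since $1/\cos(a/2)\ge\cosh(a/2)$. Hence $\beta(\theta_0)\ge\cosh(Na)-1$, while $|\beta(\theta)|\le2$ for $\theta\in[0,\pi]$ with $|\theta-\theta_0|\ge a$.

Put $X(x)=\beta(\arccos x)$ in the first case and $X(x)=e^{-i\pi Nx}\beta(\pi x)$ in the second. Then $X\in W$, and $|\phi_i(X)|\le4$ unless $\phi_i$ is near. Therefore
$$
 \|\cM(X+Y)-\cM(X-Y)\|_\infty=4\max_i\bigl|\operatorname{Re}\bigl(\phi_i(X)\overline{\phi_i(Y)}\bigr)\bigr|\le32\|Y\|.
$$

Let $|X|$ and $|Y|$ attain their maxima at $u$ and $v$. After multiplying $Y$ by a unimodular constant, we may assume
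$|X(u)\overline{Y(v)}+Y(u)\overline{X(v)}|\ge\|X\|\|Y\|$.
Any two functions satisfy $|f(u)\overline{f(v)}-g(u)\overline{g(v)}|\le2\rho(f,g)$, so $\rho(X+Y,X-Y)\ge\|X\|\|Y\|$. It follows that $32\kappa\ge\cosh(Na)-1$. Adding $8\kappa\ge1$ gives $\kappa\ge e^{Na}/80$. Finally, $N(s-1)\ge3s^2/16$ for $s\ge3$, so $Na\ge s^2/(4bM)$.
\end{proof}

\noindent\textit{Remark.} We may scale $X$ and $Y$ to have norm one. The two signals then have norms at most two and $\rho$-distance at least one, while their intensities are exponentially close. Asking for a H\"older estimate in place of \eqref{eq:kappa} would therefore not remove the exponential loss. In the second case, the loss is due entirely to the missing phases, because $s$ equispaced samples determine the coefficients through a discrete Fourier transform.

\subsection{Phase propagation}

For the upper bounds, we arrange the frequencies in an array $(v_{k,j})$ of points in $[-1,1]$, with $1\le k\le K$, $1\le j\le w$ and $w$ admissible. The indices with a common $k$ form a \emph{window}, and those with a common $j$ form a \emph{layer}. Two distinct indices are \emph{adjacent} if they lie in one layer, or if they are $(k,j)$ and $(k,j')$ for an edge $\{j,j'\}$ of $H_w$. This is the Cartesian product of $H_w$ and the complete graph on $K$ vertices.

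\begin{lemma}\label{lem:products}
For each array, there is a $b$-beam measurement $\cM$ of size at most $C_1Kw(1+K/b)$, with an absolute constant $C_1$, such that
$$
 |f(v_p)\overline{f(v_q)}-g(v_p)\overline{g(v_q)}|\le Cb^3\|\cM f-\cM g\|_\infty
$$
for all $f,g$ and all equal or adjacent indices $p,q$. For $b=2$, it is the measurement \eqref{eq:graph} of the product graph.
\end{lemma}
\begin{proof}
In each window, take the $4w$ intensities \eqref{eq:graph} associated with $H_w$. The polarization identity
\begin{equation}\label{eq:polar}
 2x\overline y=(|x|^2+|y|^2-|x-y|^2)+i(|x|^2+|y|^2-|x-iy|^2)
\end{equation}
gives the estimate within windows. For $b=2$, treat the $wK(K-1)/2$ edges in the layers in the same way.

For $b>2$ and $K\le b$, apply Lemma~\ref{lem:frame} to each layer. For $K>b>2$, split each layer into at most $4K/b$ groups of size at most $\lfloor b/2\rfloor$, and apply Lemma~\ref{lem:frame} to the union of each pair of groups. This uses at most $CK^2/b$ intensities per layer.
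\end{proof}

The uniqueness proof in \cite{BA} uses a bound on the number of zeros of $\hat\mu$. We replace it with the following quantitative property, which only concerns one window.

\begin{defn}
Let $0<\eta\le1$. An array is \emph{$\eta$-spreading} for $f$ if there is a window $k$ such that $|f(v_{k,j})|\ge\eta\|f\|$ for all but at most $w/40$ values of $j$.
\end{defn}

We propagate the phase through this window as in \cite{ABFM,BH,BA}, and then pass it to all other windows in a single step. The input consists of estimates $z_{pq}$ of $f(v_p)\overline{f(v_q)}$ for equal or adjacent indices, with $z_{pp}$ real.
\begin{enumerate}
\item Among all connected sets $U$ of more than $w/2$ indices within a single window, choose one that maximizes $\min_{p\in U}z_{pp}$.
\item Choose a rooted spanning tree of $U$. Put $\omega_p=1$ at the root, and $\omega_q=\omega_pz_{qp}/|z_{qp}|$ for each child $q$ of $p$.
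\item For each $p\in U$ and each $q$ in the layer of $p$, return $u_q=z_{qp}\,\omega_p/\sqrt{z_{pp}}$.
\end{enumerate}
The output covers more than half of every window.

\begin{lemma}\label{lem:propagate}
Let $\|f\|=1$, let the array be $\eta$-spreading for $f$, and let each $z_{pq}$ have an error of at most $\delta\le\eta^2/8$. Then the procedure is well defined, and there is a unimodular $\zeta$ such that every returned value satisfies
$$
 |u_q-\zeta f(v_q)|\le4w\delta/\eta^2 .
$$
\end{lemma}
\begin{proof}
Write $x_p=f(v_p)$. By Lemma~\ref{lem:expander}, one of the sets considered in the first step has $|x_p|\ge\eta$ throughout. Thus the chosen set $U$ satisfies $z_{pp}\ge7\eta^2/8$ and $|x_p|^2\ge3\eta^2/4$ for $p\in U$.

On each edge of the tree, $z_{qp}\ne0$, and $z_{qp}/|z_{qp}|$ differs from $x_q\overline{x_p}/|x_qx_p|$ by at most $2\delta/|x_qx_p|\le3\delta/\eta^2$. Choose $\zeta$ so that $\zeta x_p>0$ at the root. Then
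$\bigl|\omega_p-\zeta x_p/|x_p|\bigr|\le3w\delta/\eta^2$ for all $p\in U$.
Using $|x_q|\le1$, we obtain
$$
 |u_q-\zeta x_q|\le\frac{\delta}{\sqrt{z_{pp}}}+\Bigl|\frac{|x_p|}{\sqrt{z_{pp}}}-1\Bigr|+\frac{3w\delta}{\eta^2}
 \le\Bigl(\frac{16}7+3w\Bigr)\frac{\delta}{\eta^2}.
$$
The claim follows from $w\ge6$.
\end{proof}

\begin{prop}\label{prop:stable}
If an array is $\eta$-spreading for every $f\in\cE(2s,T)$, then the measurement in Lemma~\ref{lem:products} satisfies $\kappa(\cM)\le Cb^3w/\eta^3$.
\end{prop}
\begin{proof}
Let $f=f_\mu$ and $g=f_\nu$. By symmetry and scaling, we may assume $\|g\|\le\|f\|=1$. The numbers $z_{pq}=g(v_p)\overline{g(v_q)}$ estimate the products for $f$ with error at most $\delta=Cb^3\|\cM f-\cM g\|_\infty$. If $\delta>\eta^2/8$, then $\rho(f,g)\le2\le16\delta/\eta^2$, and we are done.

Otherwise, Lemma~\ref{lem:propagate} applies. For this input, the procedure returns exactly $u_q=\zeta'g(v_q)$ with a unimodular $\zeta'$. Hence $|\zeta'g-\zeta f|\le4w\delta/\eta^2$ on more than half of every window. The array is $\eta$-spreading for $\zeta'g-\zeta f$, so $\|\zeta'g-\zeta f\|\le4w\delta/\eta^3$.
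\end{proof}

It remains to find arrays with about $s$ points for which $\ln(1/\eta)$ is about $w$. The size of the measurement is then about $s+s^2/(bw)$.

\subsection{Stability for moderate bandwidth}

When $\Lambda\Omega\le s$, we take blocks of consecutive Chebyshev nodes as windows.

\begin{lemma}\label{lem:cheb}
Let $\Lambda\Omega\le s$ and $N=100s$. Let $w\le3s$ be admissible, $K=\lceil700N/w\rceil$ and $h=\pi/(Kw)$. The array
$$
 v_{k,j}=\cos\bigl(((k-1)w+j-\tfrac12)h\bigr)
$$
is $\frac12e^{-2w}$-spreading for every $f\in\cE(2s,T)$ and for every polynomial $f$ of degree at most $N$.
\end{lemma}
\begin{proof}
Let $\|f\|=1$ and $G(\theta)=f(\cos\theta)$. Then $|G(\theta+it)|\le e^{N|t|}$ for real $\theta$ and $|t|\le1$. For polynomials, this is Bernstein's growth estimate. For $f\in\cE(2s,T)$, it follows from Lemma~\ref{lem:growth} and the three lines theorem, since $\cosh1<2$ and $11(2s+T)\le N$. With $r=\lceil w/40\rceil$, Cauchy's estimate on circles of radius $r/N$ gives $|G^{(r)}|/r!\le(eN/r)^r$ on $\mathbb R$.

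Choose $\theta_*\in[0,\pi]$ with $|G(\theta_*)|=1$, and $k$ with $\theta_*\in[(k-1)wh,kwh]$. Suppose that $|G|<\frac12e^{-2w}$ at $r$ of the angles of this window, and interpolate $G$ at those angles. At $\theta_*$, the moduli of the Lagrange basis polynomials sum to at most
$$
 \sum_{l=1}^r\frac{w^{r-1}}{(l-1)!\,(r-l)!}=\frac{(2w)^{r-1}}{(r-1)!}\le e^{2w}.
$$
By the Hermite--Genocchi formula, the interpolation error is at most $(wheN/r)^r\le(40ehN)^r\le1/2$. Thus $|G(\theta_*)|<1$, a contradiction.
\end{proof}

\begin{thm}\label{thm:moderate}
There is an absolute constant $C$ such that if $\Lambda\Omega\le s$ and $M\ge Cs$, then
$$
 \frac1{80}\exp\Bigl(\frac{s^2}{4bM}\Bigr)\le\kappa_b(s,M)\le Cb^3\exp\Bigl(\frac{Cs^2}{bM}\Bigr).
$$
\end{thm}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. Let $N=100s$, and let $w$ be the smallest admissible number with $w\ge2C_1(701N)^2/(bM)$. Then $w\le6+Cs^2/(bM)$, which is at most $3s$ when $M/s$ is sufficiently large. The array in Lemma~\ref{lem:cheb} has $Kw\le701N$ points, so its measurement has size at most
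$$
 701C_1N+C_1\frac{(701N)^2}{bw}\le M .
$$
By Proposition~\ref{prop:stable}, its condition number is at most $Cb^3we^{6w}$.
\end{proof}

\subsection{Stability for arbitrary bandwidth}

If $\Lambda\Omega$ is much larger than $s$, the windows cover only a small part of the band, and none of them need be close to the maximum of $|f|$. We show that one of them still detects $f$. To do so, we apply a differential operator of order less than $m$ that reduces a sum of $n$ exponentials to one that is locally close to a sum of about $n/m$ exponentials. The latter is detected by Lemma~\ref{lem:rip}. The operator depends on $f$, but the sampling points do not.

Fix $n\ge1$ and put
$$
 R=\lceil C_*(n+T)^3\rceil,\qquad \ell=\lceil12\log_2R\rceil .
$$
Here $C_*\ge2^{16}$ is an absolute constant for which Lemma~\ref{lem:markov} gives
\begin{equation}\label{eq:markov}
 \|g'\|\le R\|g\|\qquad\text{for all }g\in\cE(3n,T).
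\end{equation}
Then $R\ge\max\{160n,\,16\ell,\,1+T\}$. We write $\tilde g(\xi)=\int_{-1}^1g(x)e^{-i\xi x}\,dx$.

The first lemma supplies many candidates for the operator. They are obtained by deleting consecutive roots of a weighted Chebyshev polynomial.

\begin{lemma}\label{lem:filter}
Let $m\ge\ell$, and let $f\in\cE(3n,T)$ satisfy $\|f\|=1$ and $f^{(l)}(\pm1)=0$ for $0\le l<m$. There are $\lfloor m/\ell\rfloor$ intervals $I\subset[-R^4/2,R^4/2]$, with disjoint interiors and lengths $|I|\ge1$, that have the following property. For each $I$, there is a polynomial $q$ of degree less than $m$, whose coefficients have moduli summing to at most $R^{6m}$, such that $g=q(-iD)f$ satisfies
$$
 \|g\|\ge\frac12\qquad\text{and}\qquad|\tilde g(\xi)|\le\Bigl(\frac{|I|}{\dist(\xi,I)}\Bigr)^{\ell}\quad\text{for }\xi\in\mathbb R\setminus I.
$$
\end{lemma}
\begin{proof}
We begin with two facts about an arbitrary nonzero $F\in\cE(3n,T)$. Integration by parts and \eqref{eq:markov} give $|\tilde F(\xi)|\le4R\|F\|/|\xi|$. Also, $|F|\ge\|F\|/2$ on a subinterval of $[-1,1]$ of length $1/(2R)$. With $A=\max_{\mathbb R}|\tilde F|$, Plancherel's theorem yields
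$$
 2\pi\frac{\|F\|^2}{8R}\le\int_{\mathbb R}\min\Bigl\{A,\frac{4R\|F\|}{|\xi|}\Bigr\}^2d\xi=16RA\|F\|.
$$
Consequently,
\begin{equation}\label{eq:peak}
 \max_{\mathbb R}|\tilde F|\ge\frac{\|F\|}{21R^2},\quad\text{and every maximum point lies in }[-R^4/2,R^4/2].
\end{equation}

By the boundary conditions on $f$, the transform of $p(-iD)f$ is $p\tilde f$ whenever $\deg p\le m$. In particular, $p\tilde f$ tends to zero at $\pm\infty$. Choose a real monic polynomial $p$ of degree $m$ that minimizes $E=\max_{\mathbb R}|p\tilde f|$.

There are points $\xi_0<\dots<\xi_m$ at which $|p\tilde f|=E$ and $p$ has alternating signs. This is the usual alternation argument. Otherwise, some real polynomial $p_1$ of degree less than $m$ would have the same sign as $p$ on the compact set $\{|p\tilde f|=E\}$, and $p-tp_1$ would give a smaller maximum for small $t>0$. It follows that $p$ has exactly one root between any two consecutive $\xi_j$. By \eqref{eq:peak}, all these points lie in $[-R^4/2,R^4/2]$.

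The function $p\tilde f$ has exponential type at most one, so its derivative is bounded by $E$ according to Bernstein's inequality. Thus consecutive $\xi_j$ are at least one apart. Bernstein's inequality also shows that $|\tilde f|\ge\frac12\max|\tilde f|$ on an interval of length one. A monic polynomial of degree $m$ reaches the modulus $2\cdot4^{-m}$ on such an interval, so \eqref{eq:peak} gives $E\ge4^{-m}R^{-3}$.

Take the intervals $I=[\xi_{(j-1)\ell},\xi_{j\ell}]$ for $1\le j\le\lfloor m/\ell\rfloor$. Let $p_I$ be the monic polynomial formed from the $\ell$ roots of $p$ in $I$, and set
$$
 q=\frac{|I|^\ell}{E}\,\frac{p}{p_I}.
$$
At an endpoint of $I$, we have $|p_I|\le|I|^\ell$, so $|\tilde g|\ge1$ there, and $\|g\|\ge1/2$. Outside $I$, we have $|p_I(\xi)|\ge\dist(\xi,I)^\ell$, which gives the decay. The moduli of the coefficients of $q$ sum to at most $R^{4\ell}R^{4(m-\ell)}4^mR^3\le R^{6m}$.
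\end{proof}

Next we need an interval $I$ that contains few frequencies. Counting the $\lambda_j$ is not enough, because a cluster of exponentials can oscillate locally at frequencies far from the cluster. We identify the relevant frequencies by a dimension argument.

For $0<r\le1/8$, let $\psi_r$ be the $\ell$-fold convolution of the uniform probability density on $[-r/\ell,r/\ell]$, and let $\varphi_r=\psi_r*\psi_r$. Then $\tilde\psi_r(\xi)=(\sin(r\xi/\ell)/(r\xi/\ell))^\ell$, so
\begin{equation}\label{eq:spline}
 |\tilde\psi_r(\xi)|\le\min\Bigl\{1,\Bigl(\frac{\ell}{r|\xi|}\Bigr)^\ell\Bigr\},\qquad\int_{\mathbb R}|\tilde\psi_r|\le\frac{\pi\ell}r,\qquad\tilde\varphi_r=\tilde\psi_r^2 .
\end{equation}
The density $\varphi_r$ is supported in $[-2r,2r]$, and its maximum is $\varphi_r(0)\ge1/(4r)$. For $|y|\le1-2r$, define the local Fourier coefficient
$$
 c_r(g;y,\xi)=\int g(y+t)\varphi_r(t)e^{-i\xi t}\,dt .
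$$

\begin{lemma}\label{lem:local}
Let $V$ be the solution space of an equation \eqref{eq:ode} of order $3n$. There is a set $Z_r\subset\mathbb R$ of at most $3n$ points, with mutual distances at least $4\ell/r$, such that
$$
 |c_r(g;y,\xi)|\le R^22^{-\ell}\|g\|
$$
whenever $g\in V$, $|y|\le1-2r$ and $\dist(\xi,Z_r)\ge4\ell/r$.
\end{lemma}
\begin{proof}
Call $\xi$ \emph{active} if the inequality fails for some $g$ and $y$. It suffices to show that there are no $3n+1$ active points with mutual distances at least $4\ell/r$, because we can then take a maximal separated set of active points as $Z_r$.

Suppose that $\xi_0,\dots,\xi_{3n}$ are such points, with corresponding $g_j$ and $y_j$, and $\|g_j\|=1$. Put $\chi_j(t)=\psi_r(t)e^{-i\xi_jt}$. For $j\ne k$, at each frequency at least one of $|\tilde\chi_j|$ and $|\tilde\chi_k|$ is at most $2^{-\ell}$. By Fourier inversion and \eqref{eq:spline}, $|\chi_j*\chi_k|\le2^{-\ell}\ell/r$, so $\int|\chi_j*\chi_k|\le4\ell2^{-\ell}$.

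By translation invariance, the functions $h_j(x)=\int g_j(y_j+x+t)\chi_j(t)\,dt$ belong to $V$. Consider the matrix with entries
$$
 \int h_j(x)\chi_k(x)\,dx=\int g_j(y_j+t)(\chi_j*\chi_k)(t)\,dt .
$$
Its diagonal entries are $c_r(g_j;y_j,\xi_j)$, and they exceed $R^22^{-\ell}$ in modulus. All other entries have modulus at most $4\ell2^{-\ell}$. Since $12n\ell\le R^2$, the matrix is strictly diagonally dominant. Hence $h_0,\dots,h_{3n}$ are linearly independent, which contradicts $\dim V=3n$.
\end{proof}

We combine the two lemmas in the sampling theorem.

\begin{thm}\label{thm:jets}
If $\ell\le m\le n$, then there are $K\le C(\ln R)^9n/m$ points $x_1,\dots,x_K\in[-1,1]$ such that
\begin{equation}\label{eq:jets}
 \|f\|\le R^{9m}\max_{1\le k\le K}\ \max_{0\le l<m}|f^{(l)}(x_k)|\qquad\text{for all }f\in\cE(n,T).
\end{equation}
For $m=n$, whether or not $n\ge\ell$, the inequality holds with the single point $x_1=0$.
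\end{thm}
\begin{proof}
For the last statement, we use the Newton expansion
$$
 f(x)=\sum_{j=0}^{n-1}\Bigl(\prod_{l=1}^j(D-i\lambda_l)f\Bigr)(0)\,e_j(x),
$$
where $e_j(x)$ is the divided difference of $z\mapsto e^{zx}$ at $i\lambda_1,\dots,i\lambda_{j+1}$. Since $\|e_j\|\le1/j!$, it gives $\|f\|\le e(1+T)^n\max_{l<n}|f^{(l)}(0)|$. From now on, let $\ell\le m\le n$.

\smallskip
\noindent\emph{Choice of points.} Let $\mathcal R$ be the set of powers of two in $[1/(16R),1/8]$, so $|\mathcal R|\le C\ln R$. Apply Lemma~\ref{lem:rip} with $N=R^5$ and $\sigma=\lceil C_2(\ln R)^4n/m\rceil$, where the absolute constant $C_2$ is fixed below. For each $r\in\mathcal R$, place an affine copy of the resulting set in each of the two intervals $\pm[1-10r,1-2r]$. Add the points $\pm1$. The total number of points is at most $C(\ln R)^9n/m$.

We first consider $f$ as in Lemma~\ref{lem:filter} and show that
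\begin{equation}\label{eq:flat}
 \max_k\max_{l<m}|f^{(l)}(x_k)|\ge R^{-7m}.
\end{equation}

\smallskip
\noindent\emph{An interval with few frequencies.} Let $V$ be a solution space of order $3n$, with frequencies in $[-T,T]$, that contains $f$. The union $Z$ of the sets $Z_r$, $r\in\mathcal R$, from Lemma~\ref{lem:local} has at most $Cn\ln R$ points.

For an interval $I$ from Lemma~\ref{lem:filter}, let $9I$ be the concentric interval of nine times its length. If $\xi\in9I$, then $I\subset[\xi-5|I|,\xi+5|I|]$. The intervals have disjoint interiors, so for a fixed $\xi$ this happens for at most $20$ of them with lengths in a given range $[2^j,2^{j+1})$. All lengths lie in $[1,R^4]$, so each point belongs to at most $C\ln R$ of the intervals $9I$. By averaging, one of them satisfies
\begin{equation}\label{eq:light}
 |Z\cap9I|\le\frac{Cn(\ln R)^2}{\lfloor m/\ell\rfloor}\le C(\ln R)^3\frac nm .
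\end{equation}
Fix this $I$ and the corresponding function $g=q(-iD)f\in V$.

\smallskip
\noindent\emph{Localization.} By \eqref{eq:markov}, there is a point $y$ with $1-|y|\ge1/(2R)$ and $|g(y)|\ge\|g\|/2$. Choose $r\in\mathcal R$ with $4r<1-|y|\le8r$. The function
$$
 u(x)=g(x)\varphi_r(x-y)/\varphi_r(0)
$$
is supported in one of the intervals $J=\pm[1-10r,1-2r]$. It satisfies $|u|\le|g|$ and $u(y)=g(y)$. Expand it on $J$ as $u(x)=\sum_{j\in\mathbb Z}u_je^{i\tau_jx}$, with $\tau_j=\pi j/(4r)$. The $\tau_j$ are more than one apart, and
$$
 |u_j|=\frac{|c_r(g;y,\tau_j)|}{8r\varphi_r(0)}\le\frac12|c_r(g;y,\tau_j)|.
$$
Set $d_0=4|I|+4\ell/r$. Since $\ell/r\le R^2$, we have $d_0\le5R^4$. We divide the series into three parts.

First, suppose that $d=\dist(\xi,I)\ge d_0$. In the identity
$$
 c_r(g;y,\xi)=\frac1{2\pi}\int\tilde g(t)e^{ity}\tilde\psi_r(\xi-t)^2\,dt,
$$
we have $|\tilde g(t)|\le(2|I|/d)^\ell$ when $|t-\xi|\le d/2$. For all other $t$, we have $|\tilde\psi_r(\xi-t)|\le(2\ell/(rd))^\ell$ and $|\tilde g(t)|\le2\|g\|$. Together with \eqref{eq:spline} and $1\le2\|g\|$, this gives
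$$
 |c_r(g;y,\xi)|\le\frac{2\ell}r\Bigl(\frac{d_0}{2d}\Bigr)^\ell\|g\|\le2R^22^{-\ell}\Bigl(\frac{d_0}d\Bigr)^2\|g\|.
$$
Hence the $|u_j|$ with $\dist(\tau_j,I)\ge d_0$ sum to at most $4d_0R^22^{-\ell}\|g\|\le R^72^{-\ell}\|g\|$.

Second, consider the indices with $\dist(\tau_j,I)<d_0$ and $\dist(\tau_j,Z_r)\ge4\ell/r$. There are at most $R^5$ of them. By Lemma~\ref{lem:local}, their $|u_j|$ also sum to at most $R^72^{-\ell}\|g\|$.

Let $P$ be the sum of the remaining terms. Their indices satisfy $|j|\le R^5$. Each of their frequencies is within $4\ell/r$ of a point of $Z_r$ whose distance from $I$ is less than $4|I|+8\ell/r$. By separation, at most four such points lie outside $9I$. Each point accounts for at most $12\ell$ frequencies. Thus $P$ has at most $12\ell(|Z\cap9I|+4)$ terms. By \eqref{eq:light}, this is at most $\sigma$ for a suitable $C_2$.

\smallskip
\noindent\emph{Detection.} Since $2^{-\ell}\le R^{-12}$, we have $|u-P|\le2R^{-5}\|g\|$ on $J$. In particular, $|P(y)|\ge\|g\|/3$. By Lemma~\ref{lem:rip}, some $x_k\in J$ satisfies $|P(x_k)|\ge R^{-3}\|g\|/3$, and therefore
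$$
 |g(x_k)|\ge|u(x_k)|\ge\bigl(\tfrac13R^{-3}-2R^{-5}\bigr)\|g\|\ge R^{-4}.
$$
The bound on the coefficients of $q$ now gives \eqref{eq:flat}.

\smallskip
\noindent\emph{Removal of the boundary conditions.} Let $f\in\cE(n,T)$ be arbitrary, and let $A$ be the double maximum in \eqref{eq:jets}. Let $Q$ be the polynomial of degree less than $2m$ with $Q^{(l)}(\pm1)=f^{(l)}(\pm1)$ for $l<m$. In its Newton form, the divided differences at a single repeated node are bounded by $A$. Each of the others is half the difference of two earlier ones, so it is bounded by $A$ as well. Hence $\|Q\|\le4^mA$, and $\|Q^{(l)}\|\le(4R)^mA$ for $l<m$ by \eqref{eq:markov}. The function $f-Q$ belongs to $\cE(3n,T)$ and satisfies the boundary conditions. By \eqref{eq:flat} and scaling,
$$
 \|f\|\le\|f-Q\|+\|Q\|\le R^{7m}\bigl(1+(4R)^m\bigr)A+4^mA\le R^{9m}A.\qedhere
$$
\end{proof}

Replacing each point by a short progression turns the theorem into a spreading property.

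\begin{cor}\label{cor:spread}
Let $m$ and $x_1,\dots,x_K$ be as in either case of Theorem~\ref{thm:jets}. Let $w$ be admissible with $80m\le w<160m$, and let $h=R^{-13}$. Put $v_{k,j}=x_k-(j-1)h$ if $x_k\ge0$, and $v_{k,j}=x_k+(j-1)h$ otherwise. This array is $R^{-26m}$-spreading for every $f\in\cE(n,T)$.
\end{cor}
\begin{proof}
Let $\|f\|=1$, and choose $k$ and $l<m$ with $|f^{(l)}(x_k)|\ge R^{-9m}$. Suppose that $|f|<R^{-26m}$ at $2m$ points of window $k$, and let $P$ be the polynomial of degree less than $2m$ that interpolates $f$ there. Since $w\le R$, differentiating the Lagrange formula gives
$$
 |P^{(l)}(x_k)|\le R^{-26m}(2m)^{l+1}w^{2m}h^{-l}\le R^{-10m}.
$$
By Rolle's theorem, each derivative of order less than $2m$ of the real and imaginary parts of $f-P$ has a zero in the convex hull of the window. Repeated integration and \eqref{eq:markov} give
$$
 |(f-P)^{(l)}(x_k)|\le2(wh)^{2m-l}R^{2m}\le2R^{-10m}.
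$$
These two bounds contradict the choice of $k$ and $l$. Thus the number of exceptional points is less than $2m\le w/40$.
\end{proof}

\begin{thm}\label{thm:general}
There is an absolute constant $C$ with the following property. Let $\Lambda,\Omega>0$ be arbitrary and $L=\ln(s+\Lambda\Omega)$. If $M\ge CL^9s$, or if $b=2$ and $M\ge Cs$, then
$$
 \frac{s^2}{4bM}-\ln80\le\ln\kappa_b(s,M)\le CL^2+CL^{19}\frac{s^2}{bM}.
$$
\end{thm}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. Let $n=2s$, so that $\ln R$ and $\ell$ are at most $CL$. By Proposition~\ref{prop:stable}, an array from Corollary~\ref{cor:spread} gives a measurement with
$$
 \ln\kappa(\cM)\le CLm .
$$
By Lemma~\ref{lem:products}, its size is at most $C_3(L^9s+L^{18}s^2/(bm))$ when $\ell\le m\le n$, with an absolute constant $C_3$. For the single window with $m=n$, its size is at most $Cs$.

Suppose that $M\ge2C_3L^9s$, and let $m_0=\lceil\ell+2C_3L^{18}s^2/(bM)\rceil$. If $m_0\le n$, take $m=m_0$. If $m_0>n$, take the single window. In both cases the size is at most $M$ and $\ln\kappa(\cM)\le CLm_0$, as required. Finally, if $b=2$ and $Cs\le M<2C_3L^9s$, the single window gives $\ln\kappa(\cM)\le CLs\le CL^{10}s^2/M$.
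\end{proof}

\noindent\textit{Remark.} We have not optimized the powers of $L$, but some dependence on $\Lambda\Omega$ is necessary. Let $Q$ be a positive integer with $Q^{bM}\le\Lambda\Omega$. By Dirichlet's approximation theorem, there is an integer $1\le j\le Q^{bM}$ such that each $jv_{il}$ is within $1/Q$ of an integer. The transforms of $\delta_0$ and $\delta_{j/\Omega}$ have $\rho$-distance two, while their intensities differ by at most $16\pi/Q$. Hence $\kappa_b(s,M)\ge Q/(8\pi)$.

\subsection{A recovery algorithm}

For two beams and moderate bandwidth, the error bound is realized by a concrete procedure, up to an exponentially small truncation term. Compute the $z_{pq}$ from the noisy intensities with \eqref{eq:polar}, and apply phase propagation. Its first step only requires sorting the $z_{pp}$ and computing connected components. Then find a polynomial $P$ of degree at most $100s$ that minimizes $\max_q|P(v_q)-u_q|$ over the returned values. This is a convex problem with $O(s)$ variables and constraints.

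\begin{cor}
Let $b=2$, $\Lambda\Omega\le s$ and $M\ge Cs$. Let the measurement and $w$ be as in the proof of Theorem~\ref{thm:moderate}, so $w\le6+Cs^2/M$. Suppose that $0\ne\mu\in S_{[0,\Lambda],s}$, and that each intensity has an error of at most $\varepsilon\le e^{-4w}\|f_\mu\|^2/96$. Then
$$
 \min_{|\zeta|=1}\|P-\zeta f_\mu\|\le C\exp\Bigl(\frac{Cs^2}M\Bigr)\frac{\varepsilon}{\|f_\mu\|}+e^{-10s}\|f_\mu\|.
$$
\end{cor}
\begin{proof}
By scaling, assume $\|f_\mu\|=1$, and let $\eta=\frac12e^{-2w}$. The $z_{pq}$ have errors of at most $3\varepsilon\le\eta^2/8$, so Lemma~\ref{lem:propagate} gives $|u_q-\zeta f_\mu(v_q)|\le12w\varepsilon/\eta^2$.

By Lemma~\ref{lem:growth}, $|f_\mu(\cos\theta)|\le e^{81s}$ for $|\operatorname{Im}\theta|\le1$. Truncating the Chebyshev series of $f_\mu$ at degree $100s$ therefore gives a polynomial $P_0$ with $\|f_\mu-P_0\|\le2e^{-19s}$. By the minimality of $P$, we have $|P-\zeta P_0|\le24w\varepsilon/\eta^2+4e^{-19s}$ on more than half of every window. Lemma~\ref{lem:cheb}, applied to $P-\zeta P_0$, yields
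$$
 \|P-\zeta f_\mu\|\le24w\varepsilon/\eta^3+(4/\eta+2)e^{-19s}.
$$
Since $w\le3s$, the last term is at most $e^{-10s}$.
\end{proof}

For arbitrary bandwidth, Theorem~\ref{thm:general} shows that every measure in $S_{[0,\Lambda],s}$ that fits the data is accurate on the band. The positions of the windows come from a random construction, and we do not give an efficient method for finding such a measure in that regime.

\end{document}
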